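# Stabilization with unbounded noise, with and without noiseless supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable scalar plant is controlled over a discrete memoryless channel, and the observer sees only a noisy version of the state. We ask how large the plant gain can be if the $\eta$-th moment of the state is to stay bounded. The disturbance is i.i.d., has a density, and has finite moments up to an order $\alpha>\eta$. The i.i.d. observation noise is arbitrary. If the channel is fortified with one noiseless bit every $k$ steps, the logarithm of the critical gain is $E_0(\eta)/\eta+(\ln 2)/k$, where $E_0$ is Gallager's function. Without fortification a second limit appears, set by $\alpha$ and by Rényi divergences between the rows of the channel. The smaller of the two limits is exact whenever the corresponding exponent lies below a positive constant of the channel. This covers every $\alpha$ when $\eta$ is small. For channels with positive transition probabilities, it also covers every $\eta$ when $\alpha$ is close to $\eta$.

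## I. Introduction

When a control loop is closed over a noisy channel, Shannon capacity does not determine which moments of the state can be kept finite. For bounded noise, Sahai and Mitter [2] showed that the answer is given by the anytime capacity with feedback. Sahai [1] then proved that a symmetric channel, helped by an occasional noiseless bit, stabilizes the $\eta$-th moment of a scalar plant with gain $\lambda$ whenever $\eta\ln\lambda<E_0(\eta)$. The underlying coding theorem also holds for asymmetric channels [3, Theorem 3.4]. Achievable gains without noiseless help are given in [4]–[6]. All these stabilization results assume bounded noise.

Unbounded disturbances have mostly been studied over links that make no undetected errors. Nair and Evans [7] treated noiseless links, Minero et al. [8] treated links of random rate, and Kostina et al. [9] found the smallest fixed alphabet that suffices. In these results any finite moment above the target order is enough, and the order of that moment does not affect the threshold. For general noisy channels, the closest work is that of Yüksel [10]. He gives sufficient conditions for a finite second moment when the disturbance is Gaussian and the encoder sees the channel outputs, including a version in which the overflow symbol is sent without error.

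This paper strengthens the theorem of [1] in two ways.

First, it removes boundedness. The disturbance needs only one moment above $\eta$, and the observation noise needs no moments. The observer is shown neither the channel outputs nor the controls. The sufficient condition becomes $\eta\ln\lambda<E_0(\eta)+\eta(\ln2)/k$ for every discrete memoryless channel, and it is tight for i.i.d. disturbances with a density.

Second, it examines whether the noiseless bits are needed. After a large disturbance, the observer must persuade the controller to take an action that would be very costly if mistaken. Over a noisy channel the evidence takes time to accumulate, and the state grows meanwhile. We show that this imposes a limit on $\lambda$ which depends on the tail of the disturbance. We also give a strategy without noiseless bits that attains the smaller of this limit and the $E_0$ limit, provided that it lies below an explicit cap. Above the cap our bounds need not meet.

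Several ingredients are borrowed. Signaling through the plant comes from [1], [2], zooming from [11], and the Lyapunov function from [7]. Shrinking a list by announcing a joint type follows Ahlswede [12] and Bunte and Lapidoth [13]. Retracting earlier decisions by a specially protected codeword goes back to Kudryashov [14]; see also [15]. To these we add a zoom factor equal to a power of a likelihood ratio, an analysis showing that zooming and data transmission can attain their separate limits together, and the tail-dependent converse.

Section II fixes the model, Section III states and proves the results, and Section IV gives an example.

## II. Preliminaries

The plant and its observation are
$$X_{t+1}=\lambda X_t+U_t+W_t,\qquad Y_t=X_t+V_t,\qquad X_0=0,\quad\lambda>1. \tag{1}$$
Within step $t$, events occur in the following order. The observer sees $Y_t$ and chooses a channel input from $Y_0,\dots,Y_t$. The controller receives the output $B_t$ and chooses $U_t$ from everything it has received. Then $W_t$ is drawn. The *past* of a variable means everything that precedes it in this order.

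**Definition 2.1.** The closed loop is *$\eta$-stable* if $\sup_t\mathbb E|X_t|^\eta<\infty$. The *critical gain* $\lambda^*$ is the supremum of the gains for which some observer and controller achieve this, with $\lambda^*=1$ if there are none.

**Definition 2.2.** A *discrete memoryless channel* (DMC) has finite alphabets $\mathcal A,\mathcal B$. Given its past, the output has law $P(\cdot|a)$, where $a$ is the current input. As in [1], the channel is *$\frac1k$-fortified* if every $k$-th step also carries one noiseless bit.

**Definition 2.3.** The noise is *of order $\alpha$* if there are a constant $K$ and a function $\delta(v)\to0$ as $v\to\infty$ such that, for all $t$,
$$\mathbb E\big[|W_t|^\alpha\mid\text{past}\big]\le K,\qquad \Pr(|V_t|>v\mid\text{past})\le\delta(v).$$
It is *i.i.d. with index $\alpha$* if $\{W_t\}$ and $\{V_t\}$ are i.i.d. sequences, independent of each other and of the channel noise, $W_0$ has a density, and $\alpha=\sup\{p:\mathbb E|W_0|^p<\infty\}$.

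The bounded noise of [1] is of every order. I.i.d. noise with index $\alpha$ is of every order below $\alpha$, whatever the law of $V_0$.

We need three channel quantities. The first is Gallager's function
$$E_0(\rho,q)=-\ln\sum_b\Big(\sum_a q_aP(b|a)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_0(\rho)=\max_qE_0(\rho,q).$$
The function $E_0(\rho,q)$ is continuous. In $\rho$ it is nondecreasing and concave, and it vanishes at $0$ with slope equal to the mutual information $I(q)$ [16, Theorem 5.6.3].

The second measures how well two inputs can be told apart. For $0\le s\le1$, put
$$\psi_{aa'}(s)=-\ln\sum_bP(b|a)^sP(b|a')^{1-s},\qquad \Psi_{aa'}(s)=\max_{s\le\theta\le1}\psi_{aa'}(\theta),\qquad\Psi(s)=\max_{a,a'}\Psi_{aa'}(s).$$
The sum runs over outputs that are possible under both inputs. Each of these functions is either continuous or identically $+\infty$. For $0<s<1$, the ratio $\psi_{aa'}(s)/(1-s)$ is the Rényi divergence $D_s(P(\cdot|a)\|P(\cdot|a'))$.

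The third measures how well a constant word stands out from all words of composition $q$:
$$\kappa(q)=\sup_{a^*,\varphi}\;-\frac12\Big[\sum_aq_a\ln\sum_bP(b|a)\varphi(b)+\ln\sum_b\frac{P(b|a^*)}{\varphi(b)}\Big],\tag{2}$$
where $a^*\in\mathcal A$ and $\varphi:\mathcal B\to(0,\infty)$. If $a^*$ and $a'$ have no common output and $q_{a'}>0$, then $\kappa(q)=\infty$. To see this, take $\varphi=1$ on the outputs of $a^*$ and let $\varphi\to0$ elsewhere.

The letters $c,C$ denote positive constants that may change from line to line.

## III. Main Result

**Theorem 3.1 (sufficiency).** Let $0<\eta<\alpha<\infty$ and let the noise be of order $\alpha$. Over any DMC, a deterministic observer and controller make (1) $\eta$-stable in each of the following cases.

(a) The channel is $\frac1k$-fortified and
$$\eta\ln\lambda<E_0(\eta)+\frac{\eta\ln2}{k}.$$

(b) The channel is not fortified and, for some input distribution $q$ and inputs $a_1,a_0$,
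$$\eta\ln\lambda<\min\Big\{E_0(\eta,q),\ \Psi_{a_1a_0}(\eta/\alpha),\ \tfrac12\kappa(q),\ \tfrac13\psi_{a_1a_0}(\tfrac12)\Big\}.\tag{3}$$

**Theorem 3.2 (necessity).** Let the noise be i.i.d. with index $\alpha\ge\eta$, and suppose the loop is $\eta$-stable. The following bounds hold even if the observer sees the state, the past controls and the past channel outputs, and shares randomness with the controller.

(a) $\eta\ln\lambda\le E_0(\eta)+\eta(\ln2)/k$, with $k=\infty$ for an unfortified channel.

(b) If the channel is not fortified and $\alpha<\infty$, then $\eta\ln\lambda\le\Psi(\eta/\alpha)$.

**Corollary 3.3 (exact critical gains).** Let the noise be i.i.d. with index $\alpha>\eta$. Over any $\frac1k$-fortified DMC,
$$\ln\lambda^*=\frac{E_0(\eta)}\eta+\frac{\ln2}k.\tag{4}$$
Over an unfortified DMC of positive capacity,
$$\eta\ln\lambda^*=\min\{E_0(\eta),\Psi(\eta/\alpha)\},\tag{5}$$
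with the second term omitted if $\alpha=\infty$, in each of these cases:

1. The right side of (5) is at most $\gamma_0$, a positive constant depending only on the channel.
2. Two inputs have no common output.
3. The channel is binary symmetric with crossover probability $p\le2^{-8\eta-3}$.

Since $E_0(\eta)\to0$ as $\eta\to0$, case 1 covers every $\alpha$ when $\eta$ is small. If all transition probabilities are positive, then $\psi_{aa'}(1)=0$, with negative slope whenever the two rows differ. Hence for each $\eta$, and all $\alpha$ sufficiently close to $\eta$,
$$\ln\lambda^*=\Big(\frac1\eta-\frac1\alpha\Big)\max_{a,a'}D_{\eta/\alpha}\big(P(\cdot|a)\,\|\,P(\cdot|a')\big).\tag{6}$$

The strategy behind Theorem 3.1 has three parts:

- The loop repeatedly runs a feedback code that returns an estimate together with an error bar. The feedback travels through the plant and is allowed to fail occasionally.
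- Inside the code, an interval is refined with any exponent below $E_0(\eta,q)$, using a few supervisory bits.
- The supervisory bits are sent over the noisy channel and corrected by backspaces. A likelihood ratio enlarges the initial interval when it is too small.

Subsections A–C develop these parts. Subsection D proves Theorem 3.2, and Subsection E proves the corollary.

### A. From a feedback code to the closed loop

Following [7], define for $x\in\mathbb R$ and $\Delta>0$
$$\Phi(x,\Delta)=\Delta^\eta+\Delta^{\eta-\alpha}|x|^\alpha.$$
This function is homogeneous of degree $\eta$, and $\Phi(x,\Delta)\ge|x|^\eta$.

A *code of length $n$* conveys a real number $x$ in $n$ steps with perfect output feedback. Each input is a function of $x$ and the earlier outputs. From the outputs the decoder computes an estimate $\hat x$ and an error bar $g>0$. The code has *contraction $\theta$* if
$$\mathbb E_x\Phi(x-\hat x,g)\le\theta\,\Phi(x,1)\qquad\text{for all }x\in\mathbb R.$$

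**Lemma 3.4.** Suppose that for some $\gamma>\eta\ln\lambda$, some $C$, and arbitrarily large $n$, there are codes of length $n$ with contraction $\theta_n\le Ce^{-\gamma n}$. Then (1) can be made $\eta$-stable under noise of order $\alpha$.

*Proof.* Fix such a code and a number $D\ge1$, both to be chosen later. Label the channel outputs by integers. The controller holds a scale $\Delta$ on the grid $\{D,2D,4D,\dots\}$, initially $D$. The observer learns about the controls from
$$Y_{t+1}-\lambda Y_t=U_t+W_t+V_{t+1}-\lambda V_t.\tag{7}$$
Time is divided into rounds of $n+1$ steps. A round starting at $t_0$ runs as follows.

1. The controller applies $U_{t_0}=\Delta$. The observer reads the scale by rounding (7) to the grid, and takes $x$ to be $Y_{t_0+1}$ divided by this reading.
2. The observer runs the code for $x$ in steps $t_0+1,\dots,t_0+n$. In all but the last of these, the controller applies $U_t=\sqrt D\,B_t$. The observer divides (7) by $\sqrt D$ and uses the nearest label as its feedback.
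3. The controller applies $U_{t_0+n}=-\lambda^n\Delta\hat x$. Its next scale $\Delta'$ is the least grid point that is at least $\Delta_1=\lambda^ng\Delta$.

Write $X=X_{t_0}$ and $X'=X_{t_0+n+1}$, and condition throughout on the past of $V_{t_0}$. There are finitely many output words, so $|\hat x|$, $g$ and $1/g$ are bounded. Whatever the observer reads, we therefore have
$$\frac\Delta{C_n}\le\Delta'\le C_n\Delta,\qquad\max_{0\le i\le n+1}|X_{t_0+i}|\le C_n\Big(|X|+\Delta+\sum_{i=0}^n|W_{t_0+i}|\Big),\tag{8}$$
where constants written $C_n$ do not depend on $D$.

Let $G$ be the event that every $|W_t|$ and $|V_t|$ with $t_0\le t\le t_0+n$ is at most $\sqrt D/(3\lambda+6)$. By Definition 2.3, $\Pr(G^c)\to0$ as $D\to\infty$, uniformly in the past. From (8) and $\Delta\ge1$,
$$\mathbb E[\Phi(X',\Delta');G^c]\le C_n\Pr(G^c)\,\Phi(X,\Delta)+C_nK.\tag{9}$$

On $G$ the noise in (7) is at most $\sqrt D/3$, so all readings are right. Then $X'$ differs from $\lambda^n\Delta(x-\hat x)$ by at most $C_n\sqrt D$. Since $\Delta_1\le\Delta'\le\max(D,2\Delta_1)$ and $\Delta'\ge1$, on $G$ we have
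$$\Phi(X',\Delta')\le2^{\eta+\alpha}\lambda^{\eta n}\Delta^\eta\,\Phi(x-\hat x,g)+C_{n,D}.$$

Now condition further on the history up to $Y_{t_0+1}$. While the readings are right, the inputs are those of the code. Multiplying transition probabilities shows that the joint probability of $G$ and any given output word is at most the probability of that word under the code. So the contraction bound applies on $G$.

On $G$ we also have $|Y_{t_0+1}|\le\lambda|X|+2\Delta$. Hence $\Delta^\eta\Phi(x,1)=\Phi(Y_{t_0+1},\Delta)\le c_0\Phi(X,\Delta)$, with $c_0$ independent of $n$ and $D$. Thus
$$\mathbb E[\Phi(X',\Delta');G]\le2^{\eta+\alpha}c_0\lambda^{\eta n}\theta_n\,\Phi(X,\Delta)+C_{n,D}.\tag{10}$$

Choose $n$ so that the coefficient of $\Phi(X,\Delta)$ in (10) is at most $1/4$. Then choose $D$ so that the same holds in (9). This gives $\mathbb E\,\Phi(X',\Delta')\le\frac12\Phi(X,\Delta)+C$, so $\mathbb E\Phi$ is bounded at the starts of rounds. By (8), $\mathbb E|X_t|^\eta$ is bounded at all times. $\square$

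### B. Refinement under perfect supervision

Group the channel uses into *slots* of length $N$. Let $q_N\to q$ be types with denominator $N$, and let $\mathcal T$ be the set of words of type $q_N$.

We first consider an ideal protocol for describing $u\in[-1,1]$, which has two kinds of slots. In a *data slot* the encoder sends a word of $\mathcal T$, and the decoder records the output word. In a *bit slot* the decoder records one bit of the encoder's choice without error.

A *transcript* $\tau$ is a finite sequence of records, and $\tau_l$ is its prefix of length $l$. The transcript determines the kind of the next slot. It is *valid* for $u$ if each of its bits is the one the encoder would send after the preceding records.

**Lemma 3.5.** Let $0<\gamma'<E_0(\eta,q)$. For all large $N$ there is an ideal protocol that assigns an interval $I(\tau)$ to every transcript, with the following properties. The intervals are nested along extensions, $I(\emptyset)=[-1,1]$, and $u\in I(\tau)$ whenever $\tau$ is valid. Moreover,
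$$\mathbb E_u|I(\tau_l)|^\eta\le C_Ne^{-\gamma'Nl}\qquad\text{for all }u\text{ and }l.$$

*Proof.* Choose $\rho\in(0,\eta)$ with $E_0(\rho,q)>\gamma'$. The protocol sends a sequence of *packets*. Each packet identifies which of $M$ equal parts of the current interval contains $u$, and the interval is updated when the packet ends.

Let $\mathcal C=\mathcal T^N$ be the set of words that fill $N$ data slots. A packet starts with the list of all $M$ parts. While the list has $m>|\mathcal C|$ entries, the following *stage* is performed.

1. Assign the words of $\mathcal C$ cyclically to the entries. Each word is used at most $2m/|\mathcal C|$ times.
2. Send the word of the true entry.
3. Send the joint type of the $N^2$ input-output pairs, using a fixed number $O(\ln N)$ of bit slots.
4. Delete every entry whose word has a different joint type with the outputs.

Once $m\le|\mathcal C|$, the position of the true entry is sent in $\lceil\log_2|\mathcal C|\rceil$ bit slots. If an invalid transcript names a position that does not exist, the decoder takes the first part. On a valid transcript the true entry is never deleted.

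Consider a stage with input word $\mathbf a$ and output word $\mathbf b$. Let $S$ be the number of words in $\mathcal C$ that have the announced joint type with $\mathbf b$. All of them have the likelihood of $\mathbf a$, so
$$S\le\sum_{\mathbf a'\in\mathcal C}\big(P(\mathbf b|\mathbf a')/P(\mathbf b|\mathbf a)\big)^{1/(1+\rho)}.$$
Permutations within slots act transitively on $\mathcal C$, so the law of $S$ does not depend on $\mathbf a$. Averaging over $\mathbf a$ gives
$$\mathbb E\Big(\frac S{|\mathcal C|}\Big)^\rho\le\sum_{\mathbf b}\Big(\frac1{|\mathcal C|}\sum_{\mathbf a\in\mathcal C}P(\mathbf b|\mathbf a)^{\frac1{1+\rho}}\Big)^{1+\rho}\le(N+1)^{|\mathcal A|N(1+\rho)}e^{-N^2E_0(\rho,q_N)}.$$
The last step uses the fact that $\mathcal T$ has probability at least $(N+1)^{-|\mathcal A|}$ under the product of $q_N$.

The new list has at most $2mS/|\mathcal C|$ entries, and a stage lasts $N^2+o(N^2)$ channel uses. For large $N$, therefore, $m^\rho e^{\gamma'\cdot\text{time}}$ is a supermartingale from stage to stage. Since $m\ge1$, the duration $T$ of a packet satisfies
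$$\mathbb E[e^{\gamma'T}\mid\text{earlier packets}]\le c_NM^\rho,$$
where $c_N$ accounts for the final bit slots and does not depend on $M$.

Choose $M$ with $c_NM^{\rho-\eta}\le1/2$. If exactly $i$ packets are complete after $l$ slots, then the first $i+1$ packets last more than $Nl$ uses. Markov's inequality gives
$$\mathbb E_u|I(\tau_l)|^\eta\le\sum_{i\ge0}(2M^{-i})^\eta(c_NM^\rho)^{i+1}e^{-\gamma'Nl}\le C_Ne^{-\gamma'Nl}.\qquad\square$$

### C. Supervision through the noisy channel

**Lemma 3.6.** Let $\frac12\le s<1$ and $\alpha=\eta/s$, and write $\psi=\psi_{a_1a_0}$. Suppose
$$0<\gamma<\min\{E_0(\eta,q),\ \psi(s),\ \tfrac12\kappa(q),\ \tfrac13\psi(\tfrac12)\}.$$
Then, for some $C$ and arbitrarily large $n$, the unfortified DMC has codes of length $n$ with contraction $Ce^{-\gamma n}$.

*Proof.* Let $N$ be a large multiple of $3$ and put $z=e^{\gamma N}$. Constants in this proof may depend on $N$, but not on $x$ or on the number of slots. By Lemma 3.5 with $\gamma'>\gamma$, there is an ideal protocol with
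$$\mathbb E_u|I(\tau_l)|^\eta\le C(8z)^{-l}.\tag{11}$$
Since $\kappa(q)>2\gamma$, we can choose $a^*$ and $\varphi$, and rescale $\varphi$, so that each of the two terms in the bracket of (2) is less than $-2\gamma$.

**The code.** The decoder holds a scale $\Delta$ and is in one of two modes. It starts in search mode with $\Delta=1$. The encoder tracks the decoder through the feedback. We say that $x$ is *in range* if $|x|\le\Delta$.

*Search mode.* The encoder fills the slot with $a_0$ if $x$ is in range, and with $a_1$ otherwise. Let $P_0,P_1$ be the corresponding laws of the output word $y$. The decoder computes
$$L=\begin{cases}P_1(y)/P_0(y),&P_0(y)>0,\\(4z)^{1/(1-s)},&P_0(y)=0.\end{cases}$$
If $L>1$, it replaces $\Delta$ by $\Delta L^{1/\alpha}$ and stays in search mode. Otherwise it enters refinement mode with an empty transcript.

*Refinement mode.* In each slot the decoder either appends a record to its transcript or decodes a *backspace*. A backspace removes the last record. If the transcript is empty, a backspace returns the decoder to search mode with the same $\Delta$.

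When $x$ is in range, validity refers to $u=x/\Delta$. When $x$ is out of range, all transcripts count as invalid. The encoder sends the next item of the ideal protocol if the transcript is valid, and a backspace otherwise. The signals depend on the kind of slot.

- In a data slot, a backspace is the constant word $a^*\cdots a^*$. The decoder declares a backspace if $\prod_i\varphi(y_i)\ge1$, and otherwise records $y$.
- In a bit slot, the messages $0$, $1$ and backspace use the three words that equal $a_1$ on the first, second or last third of the slot and $a_0$ elsewhere. Decoding is by maximum likelihood.

*Output.* The code may be stopped after any number of slots. In search mode it returns $\hat x=0$ and $g=\Delta$. In refinement mode, with a transcript $\tau$ of length $l$, it returns $\Delta$ times the midpoint of $I(\tau)$ as $\hat x$, together with
$$g=\Delta\,r(\tau),\qquad r(\tau)^\eta=\max_{0\le i\le l}|I(\tau_i)|^\eta(4z)^{i-l}.$$
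This choice limits how quickly false records can shrink the error bar. We call $\Phi(x-\hat x,g)$ the *loss*. By (11), the ideal protocol satisfies
$$\mathbb E_u\,r(\tau_l)^\eta\le C(4z)^{-l}.\tag{12}$$

**Errors in one slot.** By Markov's inequality, either error in a data slot has probability at most $e^{-(2\gamma+c')N}$ for large $N$, with $c'>0$ independent of $N$. By the Bhattacharyya bound, an error in a bit slot has probability at most $2e^{-2N\psi(1/2)/3}$, and $P_1(L\le1)\le e^{-N\psi(1/2)}$.

Fix $N$ so large that all these probabilities are at most $\epsilon=1/(16z^2)$ and $ze^{-N\psi(s)}\le1/4$. Then
$$z\,\mathbb E_{P_0}[L^s;L>1]\le\tfrac14,\qquad z\,\mathbb E_{P_1}[L^{s-1};L>1]\le\tfrac12.\tag{13}$$
For fixed $x$, the decoder's state is a Markov chain. In refinement mode it has three properties.

(i) At a valid transcript, a backspace has probability at most $\epsilon$.

(ii) At any transcript, the probability of appending a record and obtaining an invalid transcript is at most $\epsilon$.

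(iii) Each valid one-record extension is at most as likely as it is in the ideal protocol.

**One visit to refinement mode.** The *weight* of a path of $j$ slots is its probability times $z^j$. A *loop at $\tau$* is a path from $\tau$ to $\tau$ that never decodes a backspace while at $\tau$.

We claim that the loops at any transcript have total weight at most $2$. A nonempty loop consists of a step to an extension $\tau'$, a loop at $\tau'$, a backspace, and a loop at $\tau$. By (i) and (ii),
$$\sum_{\tau'}\Pr(\tau\to\tau')\Pr(\text{backspace at }\tau')\le2\epsilon.$$
Let $\Lambda_J$ be the supremum over $\tau$ of the total weight of loops of length at most $J$. Then $\Lambda_0=1$ and $\Lambda_J\le1+2\epsilon z^2\Lambda_{J-1}^2$. Induction gives $\Lambda_J\le2$, proving the claim.

A complete visit is a loop at the empty transcript followed by a backspace. The complete visits therefore have total weight
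$$\xi\le2z\epsilon\ \ \text{in range},\qquad\xi\le2z\ \ \text{out of range}.\tag{14}$$

Next take an unfinished visit that is currently at a transcript $\tau$ of length $l$, and cut it at its last departure from each proper prefix. This leaves $l+1$ loops and $l$ appending steps. The paths ending at $\tau$ thus have total weight at most
$$2(2z)^l\prod_{i=1}^l\Pr(\tau_{i-1}\to\tau_i).\tag{15}$$
Let $\Xi$ be the sum of weight times current loss over all unfinished visits. We show that
$$\Xi\le C\,\Phi(x,\Delta).\tag{16}$$

Suppose first that $x$ is in range. Let $\tau$ consist of its longest valid prefix $\tau_l$ and $d\ge0$ further records. Both $u$ and $I(\tau)$ lie in $I(\tau_l)$, so $|x-\hat x|\le\Delta r(\tau_l)$. Also
$$(4z)^{-d}r(\tau_l)^\eta\le r(\tau)^\eta\le r(\tau_l)^\eta.$$
Because $\alpha-\eta\le\eta$, the loss is at most $2(4z)^d\Delta^\eta r(\tau_l)^\eta$. Combining (ii), (iii), (12) and (15),
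$$\Xi\le C\Delta^\eta\sum_{l,d\ge0}(2z)^{l+d}\epsilon^d(4z)^{d-l}=C\Delta^\eta\sum_{l,d\ge0}2^{-l-d}.$$

Suppose instead that $x$ is out of range and $\tau$ has length $d$. Then $|x-\hat x|\le2|x|$ and $2^\eta(4z)^{-d}\le r(\tau)^\eta\le2^\eta$. The loss is at most $2^\eta(4z)^d\Phi(x,\Delta)$. By (ii) and (15), $\Xi\le C\Phi(x,\Delta)\sum_d(8z^2\epsilon)^d$. This proves (16).

**The whole code.** Start in search mode with scale $\Delta$, and define the finite quantity
$$S_J(\Delta)=\sum_{j=0}^Jz^j\,\mathbb E_x[\text{loss after }j\text{ slots}].$$
Conditioning on the first slot gives
$$S_J(\Delta)\le\Phi(x,\Delta)+z\,\mathbb E[S_{J-1}(\Delta L^{1/\alpha});L>1]+z\Pr(L\le1)\big(\Xi+\xi S_{J-1}(\Delta)\big).$$
By (14) and $P_1(L\le1)\le\epsilon$, we have $z\Pr(L\le1)\xi\le2z^2\epsilon=1/8$, both in range and out of range. With (16), this yields
$$S_J(\Delta)\le C\Phi(x,\Delta)+z\,\mathbb E[S_{J-1}(\Delta L^{1/\alpha});L>1]+\tfrac18S_{J-1}(\Delta).\tag{17}$$

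If $x$ is in range, it stays in range, and $\Phi(x,\Delta)\le2\Delta^\eta$. A bound $S_{J-1}(\Delta)\le K_0\Delta^\eta$ for all such scales gives, by (13) and (17),
$$S_J(\Delta)\le(2C+\tfrac38K_0)\Delta^\eta.$$
By induction, $S_J(\Delta)\le K_0\Delta^\eta$ for all $J$, for a sufficiently large $K_0$.

If $x$ is out of range, put $Z(\Delta)=\Delta^{\eta-\alpha}|x|^\alpha$, which is at least $\Delta^\eta$. Suppose $S_{J-1}\le K_1Z$ at all out-of-range scales. Whether or not the next scale brings $x$ into range,
$$S_{J-1}(\Delta L^{1/\alpha})\le K_1Z(\Delta)L^{s-1}+K_0\Delta^\eta L^s.$$
The variable $L$ is bounded. Hence (13) and (17) give $S_J\le(C'+\frac58K_1)Z$, with $C'$ independent of $K_1$. By induction, $S_J\le K_1Z$ for all $J$, for a sufficiently large $K_1$.

In both cases $S_J(1)\le C\Phi(x,1)$. Stopping after $J$ slots therefore gives a code of length $n=NJ$ with contraction $Cz^{-J}=Ce^{-\gamma n}$. $\square$

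*Proof of Theorem 3.1.* For (b), choose $\gamma$ strictly between the two sides of (3). There is an $s\in[\eta/\alpha,1)$ with $\psi_{a_1a_0}(s)>\gamma$. If $s<1/2$, replace it by $1/2$, which is allowed because $\psi_{a_1a_0}(1/2)>3\gamma$. Noise of order $\alpha$ is also of order $\eta/s$, so Lemmas 3.6 and 3.4 apply.

For (a), any $k$ consecutive steps contain exactly one noiseless bit. Treat them as one use of a larger DMC. Take the input distribution that is uniform on the bit and is the product of maximizers of $E_0(\eta,\cdot)$ on the other coordinates. Its Gallager function at $\eta$ is $kE_0(\eta)+\eta\ln2$.

Inputs with different bits have no common output, so $\psi$ and $\kappa$ are infinite. Apply Lemma 3.6 with $s=\max(1/2,\eta/\alpha)$. Measured per time step, it gives every exponent below $E_0(\eta)+\eta(\ln2)/k$. Lemma 3.4 completes the proof. $\square$

### D. The two limits

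*Proof of Theorem 3.2.* We follow the single disturbance $W_0$. Let $\omega$ collect all other disturbances, all observation noise, the randomness used by the strategy, and the channel outputs at time $0$. Then $\omega$ is independent of $W_0$, and
$$X_{t+1}=\lambda^t(W_0-\hat W_t),\qquad\hat W_t=-\sum_{i=0}^t\lambda^{-i}U_i-\sum_{i=1}^t\lambda^{-i}W_i.\tag{18}$$
Here $\hat W_t$ depends only on $\omega$ and on the sequence $y^t$ of outputs at times $1,\dots,t$, including any noiseless bits. Given $\omega$ and $W_0=w$, each input is a function of the earlier outputs. Write $P_w$ for the resulting law of the outputs.

**(a) The $E_0$ limit.** We use Gallager's optimality condition as in [13]. Put $\sigma=1/(1+\eta)$, let $q$ attain $E_0(\eta)$, and set $f(b)=\sum_aq_aP(b|a)^\sigma$. By [16, Theorem 5.6.5],
$$\sum_bP(b|a)^\sigma f(b)^\eta\ge\sum_bf(b)^{1+\eta}=e^{-E_0(\eta)}\qquad\text{for every }a.$$
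The distribution $Q(b)=e^{E_0(\eta)}f(b)^{1+\eta}$ therefore satisfies $\sum_bP(b|a)^\sigma Q(b)^{1-\sigma}\ge e^{-\sigma E_0(\eta)}$ for every $a$.

Extend $Q$ to sequences as a product, uniform on the noiseless bits, and put $F=E_0(\eta)+\eta(\ln2)/k$. Summing over the last output first gives
$$\sum_{y^t}P_w(y^t)^\sigma Q(y^t)^{1-\sigma}\ge c\,e^{-\sigma Ft}.$$
Let $h=1+\lambda^t|w-\hat W_t|$. Each summand equals $(P_wh^\eta)^\sigma(Q/h)^{1-\sigma}$, so Hölder's inequality gives
$$\mathbb E_{P_w}h^\eta\ge c\,e^{-Ft}\big(\mathbb E_Qh^{-1}\big)^{-\eta}.$$

Choose a set $A$ of finite positive measure on which the density of $W_0$ is bounded away from zero. For $t\ge1$ and every value of $\hat W_t$, we have $\int_Ah^{-1}dw\le Ct\lambda^{-t}$. Integrate over $w\in A$, apply Jensen's inequality, and average over $\omega$:
$$\mathbb E(1+|X_{t+1}|)^\eta\ge c\,t^{-\eta}\lambda^{\eta t}e^{-Ft}.$$
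Stability forces $\eta\ln\lambda\le F$.

**(b) The tail limit.** Put $\gamma=\eta\ln\lambda$ and suppose $\gamma>\Psi(\eta/\alpha)$. By continuity there is a $\beta>\alpha$ such that $s=\eta/\beta$ and $\mu=\Psi(s)$ satisfy $\gamma>\mu$. Since $\beta$ exceeds the index, $\Pr(|W_0|>x)\ge x^{-\beta}$ for arbitrarily large $x$. Fix such an $x$ and put
$$H=\beta\ln x,\qquad T=\lceil2H/(\gamma-\mu)\rceil.$$

Draw $w_0$ and $w_1$, independently of each other and of $\omega$, from the law of $W_0$ conditioned on $|W_0|\le x/2$ and on $|W_0|>x$, respectively. Define the overlap
$$O_t=\sum_{y^t}\min\{P_{w_0}(y^t),\,e^{-H}P_{w_1}(y^t)\}.$$
For each $y^t$, one of $w_0,w_1$ is at distance at least $x/4$ from $\hat W_t$. For large $x$, the two conditioning events have probabilities at least $1/2$ and $e^{-H}$. By (18), $(x/4)^\eta e^{\gamma t}\,\mathbb EO_t\le3\,\mathbb E|X_{t+1}|^\eta$. Since $x^\eta=e^{sH}$, stability gives
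$$\mathbb E\sum_{t=1}^Te^{\gamma t}O_t\le CHe^{-sH}.\tag{19}$$

We contradict (19) by a change of measure in the manner of [17], stopped at a random time. For inputs $a,a'$ and $0\le\theta\le1$,
$$\psi_{aa'}(\theta)=\min_R\big[\theta D(R\|P(\cdot|a))+(1-\theta)D(R\|P(\cdot|a'))\big].$$
Here $D$ is relative entropy, and $R$ ranges over distributions on the common outputs, of which there is at least one because $\Psi$ is finite. The bracket is convex in $R$ and affine in $\theta$. The minimax theorem on $\theta\in[s,1]$ thus provides $R_{aa'}$ with
$$D(R_{aa'}\|P(\cdot|a))\le\mu,\qquad sD(R_{aa'}\|P(\cdot|a))+(1-s)D(R_{aa'}\|P(\cdot|a'))\le\mu.$$

Fix $w_0,w_1,\omega$. Let $R$ now be the law that draws each output from $R_{aa'}$, where $a$ and $a'$ are the current inputs under $w_1$ and $w_0$. For $i=0,1$, put $\ell^i_t=\ln(R(y^t)/P_{w_i}(y^t))$, and let $d^i_t$ be the sum of the corresponding one-step divergences. Under $R$, the process $\ell^i_t-d^i_t$ is a martingale with bounded increments. Moreover,
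$$d^1_t\le\mu t,\qquad s\,d^1_t+(1-s)d^0_t\le\mu t.\tag{20}$$

Let $\nu$ be the first time that $d^0_t\ge\mu t+sH$, or $T$ if this has not happened by then. In either case $d^0_\nu\le\mu\nu+sH+C$.

- If the level is reached, then $\nu\ge cH$, and (20) gives $H+d^1_\nu\le\mu\nu+sH$.
- If it is not reached, then $H+d^1_\nu\le\mu\nu+H$ and $(\gamma-\mu)\nu\ge2H$.

In both cases, for some $c>0$,
$$\gamma\nu-\max\{d^0_\nu,H+d^1_\nu\}\ge-sH+cH-C.$$
Also $\mathbb E_R|\ell^i_\nu-d^i_\nu|\le C\sqrt T$. Keep in each $O_t$ only the sequences with $\nu=t$ that have positive probability under $R$. Jensen's inequality then gives
$$\sum_{t=1}^Te^{\gamma t}O_t\ge\mathbb E_R\exp\big(\gamma\nu-\max\{\ell^0_\nu,H+\ell^1_\nu\}\big)\ge e^{-sH+cH-C\sqrt H}.$$
The constants do not depend on $x$, $w_0$, $w_1$ or $\omega$. For large $x$ this contradicts (19). $\square$

### E. When the bounds meet

*Proof of Corollary 3.3.* Theorem 3.2 gives all the upper bounds, and Theorem 3.1(a) gives (4).

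For (5), choose $a_1,a_0$ attaining $\Psi(\eta/\alpha)$. Their rows differ, because the capacity is positive and $\eta/\alpha<1$. Apply Theorem 3.1(b) with orders increasing to $\alpha$. By continuity, the second term of (3) tends to $\Psi(\eta/\alpha)$. If $\alpha=\infty$, use instead the order $2\eta$ and a pair maximizing $\psi_{a_1a_0}(1/2)$; the second term is then at least the fourth. It remains to check the other three terms.

*Case 1.* The function $\kappa$ is a supremum of affine functions of $q$, so it is lower semicontinuous. If $I(q)>0$, there are $a^*$ and $b^*$ with $P(b^*|a^*)>\sum_aq_aP(b^*|a)$. Taking $\varphi$ slightly above $1$ at $b^*$ and equal to $1$ elsewhere shows that $\kappa(q)>0$. Hence $\kappa$ has a positive lower bound $\kappa_0$ on the compact set $\{q:I(q)\ge E_0(1)\}$. Define
$$\gamma_0=\min\Big\{E_0(1),\ \tfrac12\kappa_0,\ \tfrac13\min_{P(\cdot|a)\ne P(\cdot|a')}\psi_{aa'}(\tfrac12)\Big\}>0.$$
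Let $\rho=\min(\eta,1)$ and let $q$ attain $E_0(\rho)$. Concavity gives $I(q)\ge E_0(\rho)/\rho\ge E_0(1)$, so the last two terms of (3) are at least $\gamma_0$. The first is at least $\min\{E_0(\eta),E_0(1)\}$. Thus (5) holds whenever its right side is at most $\gamma_0$.

*Case 2.* Take $q$ of full support, approaching a maximizer of $E_0(\eta,\cdot)$. The last three terms of (3) are infinite.

*Case 3.* By case 2 we may assume $p>0$. The uniform $q$ attains $E_0(\eta)\le\eta\ln2$. Taking $a^*=1$, $\varphi(1)=1$ and $\varphi(0)=2p$ in (2) gives $\frac12\kappa(q)\ge\frac18\ln\frac4{27p}$. Also $\frac13\psi_{10}(\frac12)\ge\frac16\ln\frac1{4p}$. Both exceed $\eta\ln2$ when $p\le2^{-8\eta-3}$. $\square$

## IV. Conclusion

Under heavy-tailed disturbances, an arbitrarily small rate of noiseless supervision can change the critical gain by a fixed amount. Consider mean-square stabilization over the binary symmetric channel with crossover probability $0.02$, the channel used as the example in [1]. Let the noise be i.i.d. with index $2.2$, so that $\Psi(2/2.2)\approx0.333$. With $q=(3/4,1/4)$, $a^*=1$ and $\varphi=(1/37,1)$, the other three terms of (3) all exceed $0.42$. The bounds therefore meet, and
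$$\lambda^*\approx1.18\ \ \text{without fortification},\qquad\lambda^*\approx1.406\cdot2^{1/k}\ \ \text{with it}.$$

As the index decreases to $2$, the fortified value does not change, while the unfortified value falls to $1$. By (6), the slope of this fall is set by the largest divergence between two rows of the channel, which is the constant in Burnashev's exponent [18].

We have not decided whether stabilization is possible at $\lambda=\lambda^*$. Nor have we determined the unfortified critical gain when the last two terms of (3) keep it from matching Theorem 3.2. Those terms come from our particular backspace mechanism, and we do not claim that they are optimal.
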